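\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\begin{document}
\title{A Short Proof of Quasi-Norm Conservation in Deep Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Quasi-Norm Conservation in Deep LDA}
\institute{}

\maketitle

\begin{abstract}
Jiawen Li showed that gradient flow of the Deep LDA objective on an $L$-layer diagonal linear network conserves the $\|\cdot\|_{2/L}$ quasi-norm when the initialization is balanced. That proof, like the shorter one available from standard conservation laws, first shows that the layers remain balanced. We remove this step. Any selection of one weight per feature keeps its Euclidean norm, and the $2/L$-th power of the quasi-norm lies between the squared norms of two such selections, which are equal. The argument allows zero and negative weights. Balance at later times and the multiplicative dynamics follow from it, as do two-sided bounds for unbalanced initialization.
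\end{abstract}

\section{Introduction}\label{sec1}
Gradient-based training often obeys constraints that appear nowhere in the objective. This effect is called Implicit Bias, and it depends on both the loss and the parameterization of the model.

Fisher's discriminant analysis \cite{FDA} seeks a projection whose within-class scatter is small relative to its between-class scatter. Dorfer, Kelz and Widmer \cite{DeepLDA} turned this criterion into a training objective for neural networks, Deep Linear Discriminant Analysis (Deep LDA). Li \cite{Li} studied its Rayleigh quotient form on diagonal linear networks of depth $L$. The main theorem there says that, from a balanced initialization, the effective weight $w$ follows a multiplicative gradient flow that conserves $\|w\|_{2/L}^{2/L}=\sum_i|w_i|^{2/L}$. We prove the conservation in two displayed lines, eq.~\eqref{eq:euler} and eq.~\eqref{eq:squeeze}, and obtain the multiplicative flow in a third, eq.~\eqref{eq:mult}.

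\section{Literature Review}\label{sec2}
Two kinds of conservation law bear on the theorem. The first compares layers. Arora, Cohen and Hazan \cite{ACH} showed that balanced linear networks stay balanced, and used this to derive the flow of the end-to-end weight. Du, Hu and Lee \cite[Theorem 2.1]{DHL} proved a balancing law for homogeneous activations. Labarri\`ere et al.\ \cite[Proposition 1]{Lab} state the diagonal case: $(u_i^{(k)})^2-(u_i^{(m)})^2$ is constant, where $u_i^{(k)}$ is the weight of feature $i$ in layer $k$.

The second kind comes from scale invariance. If rescaling a group of parameters leaves the loss unchanged, that group is orthogonal to its gradient, as in Arora, Li and Lyu \cite[Lemma 2.4]{ALL}. Gradient flow then preserves the Euclidean norm of the group. Kunin et al.\ \cite[Section 4]{Kunin} derive both kinds of law from symmetries.

Li's proof \cite{Li} establishes the balancing law, derives a differential equation for $w$, and uses it to differentiate $w_i^{2/L}$, assuming positive weights. It finishes with $w^\top\nabla\mathcal L(w)=0$. The shortest proof we can assemble from the literature uses one law of each kind: the balancing law identifies $\|w\|_{2/L}^{2/L}$ with the squared norm of the first layer at all times, and the scale law keeps that norm constant. Persistence of balance can also be obtained from layer symmetry and uniqueness for ODEs, as Moon, Si and Yun do for a related flow \cite[Appendix D.5]{Moon}. Each of these routes needs one argument about the dynamics for balance and another for scale.

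Our proof needs only the argument for scale, which we apply to cuts of the network instead of layers. The closest earlier idea is due to Tanaka et al.\ \cite[Theorem 2]{SynFlow}. They showed that, in a homogeneous network, the sum of weight times gradient is the same on every minimal set of weights separating inputs from outputs. Labarri\`ere et al.\ \cite{Lab} also collect the smallest weight of each feature into a virtual layer, after proving the balancing law. The lemma in Section~\ref{sec:dln} is an instance of the known scale law, and we prove it in full. Our contribution is the squeeze between two cuts in Section~\ref{sec:bias}, which makes the balancing argument unnecessary.

\section{Methodology}\label{sec3}
We first show that every cut keeps its norm. We then compare the quasi-norm with the lightest and the heaviest cut at a fixed time.

\subsection{Theoretical Assumptions}\label{sec:ass}
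Let $d,L\ge1$. Let $\Omega\subset\mathbb R^d$ be open and invariant under multiplication by positive scalars. Let $\mathcal L:\Omega\to\mathbb R$ be continuously differentiable and \emph{scale-invariant}, meaning that $\mathcal L(\alpha w)=\mathcal L(w)$ for all $\alpha>0$. We make three assumptions.

\begin{enumerate}
\item \textbf{Diagonal Linear Architecture}: The parameters are $u=(u^{(1)},\dots,u^{(L)})$ with $u^{(k)}\in\mathbb R^d$. The effective weight and the training loss are
\begin{equation}
w_i=\prod_{k=1}^L u_i^{(k)},\qquad F(u)=\mathcal L(w).
\label{eq:model}
\end{equation}
\item \textbf{Continuous Gradient Flow}: On an interval $[0,T)$ with $0<T\le\infty$, we have $w(t)\in\Omega$ and $du/dt=-\nabla F(u)$.
\item \textbf{Balanced Initialization}: For every $i$, $|u_i^{(1)}(0)|=\dots=|u_i^{(L)}(0)|$.
\end{enumerate}

This includes the setting of \cite{Li}, where the layers start equal, the weights are taken to stay positive, and the flow is taken to exist for all $t\ge0$. Appendix~\ref{secA1} examines those last two premises. Nothing in this section depends on it.

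\subsection{Diagonal Linear Networks (DLNs)}\label{sec:dln}
The network consists of $d$ disjoint paths, and path $i$ carries the weights $u_i^{(1)},\dots,u_i^{(L)}$. A \emph{cut} selects one weight from each path, not necessarily from the same layer. Formally, it is a vector $v=(u_1^{(k_1)},\dots,u_d^{(k_d)})$ with fixed indices $k_1,\dots,k_d\in\{1,\dots,L\}$.

\subsubsection{Conservation Lemma for Cuts}
Multiply the weights of a cut $v$ by $\alpha>0$ and leave the others alone. Each product in eq.~\eqref{eq:model} contains exactly one weight of the cut, so $w$ becomes $\alpha w$ and $F$ is unchanged. Differentiating at $\alpha=1$ and using Assumption 2 gives
\begin{equation}
0=v^\top\nabla_vF=-v^\top\frac{dv}{dt}=-\frac12\,\frac{d}{dt}\|v\|_2^2 .
\label{eq:euler}
\end{equation}
Hence, for any initialization, \textbf{every cut keeps its Euclidean norm}.

\subsection{Implicit Bias in Deep LDA}\label{sec:bias}
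For within-class and between-class scatter matrices $S_w$ and $S_b$, the objective of \cite{Li} is
\begin{equation}
\mathcal L(w)=\frac{w^\top S_ww}{w^\top S_bw},\qquad \Omega=\{w: w^\top S_bw\neq0\}.
\label{eq:lda}
\end{equation}
A ratio of quadratic forms is scale-invariant, so the lemma applies.

Put $C=\sum_i|w_i(0)|^{2/L}$. By Assumption 3, every cut has squared norm $C$ at time $0$, and by the lemma it has squared norm $C$ at all times. Now fix $t$. One cut selects a smallest squared weight on each path at this time, and another selects a largest. Since $|w_i|^{2/L}$ is the geometric mean of the squared weights on path $i$,
\begin{equation}
C=\sum_{i=1}^d\min_k u_i^{(k)}(t)^2\;\le\;\sum_{i=1}^d|w_i(t)|^{2/L}\;\le\;\sum_{i=1}^d\max_k u_i^{(k)}(t)^2=C .
\label{eq:squeeze}
\end{equation}
This completes the proof. Under Assumptions 1--3, \textbf{gradient flow of Deep LDA conserves the $\|\cdot\|_{2/L}$ quasi-norm}, and so does that of any loss in Section~\ref{sec:ass}:
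\begin{equation}
\|w(t)\|_{2/L}^{2/L}=\|w(0)\|_{2/L}^{2/L}\qquad\text{for all }t\in[0,T).
\label{eq:main}
\end{equation}

\subsubsection{Multiplicative Dynamics}
The two outer sums in eq.~\eqref{eq:squeeze} are equal, so the minimum equals the maximum on every path. Thus $|u_i^{(k)}(t)|=|w_i(t)|^{1/L}$ for all $i$, $k$ and $t$. The chain rule now shows that \textbf{the effective weight follows a multiplicative flow}:
\begin{equation}
\frac{dw_i}{dt}
=-\sum_{k=1}^L\Big(\prod_{m\ne k}u_i^{(m)}\Big)^2\,\frac{\partial\mathcal L}{\partial w_i}
=-L\,|w_i|^{2-2/L}\,\frac{\partial\mathcal L}{\partial w_i},
\label{eq:mult}
\end{equation}
where $|w_i|^0$ is read as $1$ if $L=1$. For positive weights, eq.~\eqref{eq:main} and eq.~\eqref{eq:mult} are equations (21) and (15) of \cite{Li}. Both parts of its theorem are therefore proved.

\subsubsection{Unbalanced Initialization}
Without Assumption 3, the outer sums in eq.~\eqref{eq:squeeze} are still the least and the greatest squared norm of a cut, so each is constant by the lemma. Hence \textbf{the initial weights bound the quasi-norm on both sides}:
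\begin{equation}
\sum_{i=1}^d\min_k u_i^{(k)}(0)^2\;\le\;\|w(t)\|_{2/L}^{2/L}\;\le\;\sum_{i=1}^d\max_k u_i^{(k)}(0)^2 .
\label{eq:unbalanced}
\end{equation}
Each layer is itself a cut, so no weight can grow without bound.

\section{Examples}\label{sec4}
Numerical tests of eq.~\eqref{eq:main} are reported in \cite{Li}. We add two exact calculations that show the roles of Assumptions 3 and 2.

\subsection{A Two-Feature Test}
Take $d=L=2$, $S_w=\operatorname{diag}(1,2)$ and $S_b=\operatorname{diag}(1,1)$. Start the first path at $(a,b)$ with $a,b>0$, and the second at $(1,1)$. Because the four cuts keep their norms, the squared weights are $(a^2+h,\,b^2+h)$ and $(1-h,\,1-h)$ for a single function $h(t)$ with $h(0)=0$. Then $w_1^2=(a^2+h)(b^2+h)$, $w_2^2=(1-h)^2$, and
\begin{equation}
\frac{dh}{dt}=-2w_1\frac{\partial\mathcal L}{\partial w_1}=\frac{4w_1^2w_2^2}{(w_1^2+w_2^2)^2}.
\end{equation}
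The right-hand side is a smooth function of $h\in[0,1]$ that is positive except at $h=1$. So $h$ increases to $1$, and
\begin{equation}
\|w\|_1=\sqrt{(a^2+h)(b^2+h)}+1-h .
\end{equation}
If $a=b$, this equals $a^2+1$ throughout. If $(a,b)=(1,2)$, it moves from $3$ to $\sqrt{10}$, inside the interval $[2,5]$ given by eq.~\eqref{eq:unbalanced}. Assumption 3 therefore cannot be dropped from eq.~\eqref{eq:main}.

\subsection{Finite Learning Rate}
Consider gradient descent on $u$ with learning rate $\eta$, and suppose that all layers equal $v_n$ at step $n$. They receive the same gradient $g_n$, so they are equal at the next step too. The first equality in eq.~\eqref{eq:euler} gives $v_n^\top g_n=0$, and hence
\begin{equation}
\|w(n+1)\|_{2/L}^{2/L}=\|v_n-\eta g_n\|_2^2=\|w(n)\|_{2/L}^{2/L}+\eta^2\|g_n\|_2^2 .
\end{equation}
This is the norm-growth identity of \cite[Lemma 2.4]{ALL}, written in terms of $w$. A drift of this order is consistent with the small nonzero deviations in \cite[Table 1]{Li}.

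\section{Conclusion}
Quasi-norm conservation in Deep LDA follows from two facts: (1) a scale-invariant loss preserves the norm of every cut, and (2) a geometric mean lies between its smallest and largest terms. The proof of eq.~\eqref{eq:main} uses no formula for a gradient, no balancing lemma, no uniqueness theorem and no derivative of a fractional power.

Like the original theorem, the result concerns gradient flow on a diagonal network. It confines the trajectory to a level set of the quasi-norm, but it does not identify the limit or show that the limit is sparse.

\appendix
\section{Proof of Sign Preservation and Global Existence}\label{secA1}
This appendix supplements the theorem with two facts that \cite{Li} takes for granted. The initialization is balanced throughout.

\subsection{Signs of the Weights}
Let $L\ge2$. The weights on a path have equal magnitudes, so on each compact time interval there is a constant $K$ with
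\begin{equation}
\Big|\frac{du_i^{(k)}}{dt}\Big|=|u_i^{(k)}|^{L-1}\Big|\frac{\partial\mathcal L}{\partial w_i}\Big|\le K\,|u_i^{(k)}| .
\end{equation}
By Gr\"onwall's inequality, applied forward and backward in time, a weight that vanishes once vanishes identically. So \textbf{every weight keeps its sign}, and layers that start equal stay equal. For $L=1$ a weight may cross zero, which does not affect Section~\ref{sec3}.

\subsection{Existence for All Time}
Let $\mathcal L$ be given by eq.~\eqref{eq:lda}, with $S_w$ and $S_b$ symmetric positive semidefinite, as scatter matrices are. Let $w(0)\in\Omega$. Since $F$ is smooth on its open domain, the flow has a unique maximal solution on some interval $[0,T)$. Suppose that $T<\infty$.

We have $F\ge0$ and $dF/dt=-\|du/dt\|_2^2$. By the Cauchy--Schwarz inequality, the trajectory has length at most $\sqrt{T\,F(u(0))}$. Hence $u(t)$ converges as $t\to T$, and $w(t)$ tends to a limit $z$. Maximality forces $z^\top S_bz=0$. Passing to the limit in $w^\top S_ww\le F(u(0))\,w^\top S_bw$ gives $z^\top S_wz=0$ as well. Thus $S_bz=S_wz=0$, so $\mathcal L$ is invariant under translation along $z$, and $z^\top\nabla\mathcal L=0$ on $\Omega$.

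Let $J=\{i:z_i\ne0\}$. Choose $t_0<T$ such that $w_i(t)z_i>0$ for all $i\in J$ and $t\in[t_0,T)$. On this interval consider the following Bregman divergence, a standard tool in the mirror-flow view of diagonal networks (see \cite{Lab} and its references):
\begin{align}
D(t)&=\sum_{i=1}^d\int_{z_i}^{w_i(t)}(s-z_i)\,|s|^{2/L-2}\,ds \label{eq:D1}\\
&=\frac L2\Big(\|w(t)\|_{2/L}^{2/L}-\|z\|_{2/L}^{2/L}\Big)-\sum_{i\in J}z_i\int_{z_i}^{w_i(t)}|s|^{2/L-2}\,ds . \label{eq:D2}
\end{align}
All the integrals are finite. For $i\in J$ the range of integration avoids $0$, and for $i\notin J$ the integrand has absolute value $|s|^{2/L-1}$.

The first term of eq.~\eqref{eq:D2} is constant by eq.~\eqref{eq:main}. By eq.~\eqref{eq:mult}, the sum over $J$ has derivative $-L\,z^\top\nabla\mathcal L(w)=0$. So $D$ is constant. It tends to $0$ as $t\to T$, and therefore $D(t_0)=0$. Each integral in eq.~\eqref{eq:D1} is nonnegative and vanishes only if $w_i(t)=z_i$. Hence $w(t_0)=z\notin\Omega$, a contradiction. We conclude that \textbf{the flow exists for all $t\ge0$}, even when the scatter matrices are singular.

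\begin{thebibliography}{10}

\bibitem{ACH}
Arora, S., Cohen, N., Hazan, E.: On the optimization of deep networks: Implicit acceleration by overparameterization. In: ICML (2018)

\bibitem{ALL}
Arora, S., Li, Z., Lyu, K.: Theoretical analysis of auto rate-tuning by batch normalization. In: ICLR (2019), arXiv:1812.03981

\bibitem{DeepLDA}
Dorfer, M., Kelz, R., Widmer, G.: Deep linear discriminant analysis. In: ICLR (2016)

\bibitem{DHL}
Du, S.S., Hu, W., Lee, J.D.: Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In: NeurIPS (2018), arXiv:1806.00900

\bibitem{FDA}
Fisher, R.A.: The use of multiple measurements in taxonomic problems. Annals of Eugenics \textbf{7}(2), 179--188 (1936)

\bibitem{Kunin}
Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D.L.K., Tanaka, H.: Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In: ICLR (2021), arXiv:2012.04728

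\bibitem{Lab}
Labarri\`ere, H., Molinari, C., Rosasco, L., Vega, C., Villa, S.: Optimization insights into deep diagonal linear networks. arXiv:2412.16765 (2024)

\bibitem{Li}
Li, J.: Implicit bias in deep linear discriminant analysis. arXiv:2603.02622 (2026)

\bibitem{Moon}
Moon, C., Si, D., Yun, C.: Minor first, major last: A depth-induced implicit bias of sharpness-aware minimization. arXiv:2603.08290 (2026)

\bibitem{SynFlow}
Tanaka, H., Kunin, D., Yamins, D.L.K., Ganguli, S.: Pruning neural networks without any data by iteratively conserving synaptic flow. In: NeurIPS (2020), arXiv:2006.05467

\end{thebibliography}

\end{document}
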